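# Generalized isotone projection cones that are isotone for no equivalent scalar product

Claude

*Autonomous unpublished manuscript*

In $\mathbb R^n$, every generalized isotone projection cone becomes an ordinary isotone projection cone after a change of the scalar product. This article shows that this fails in Hilbert space. There is a pointed closed convex cone with dense span whose projection is isotone for an equivalent smooth and uniformly convex norm, but for no equivalent scalar product. The norm can be chosen arbitrarily close to a Hilbertian one. The cone cannot be chosen generating. The examples are cones of convex functions in weighted spaces of sine series, and we determine exactly in which of these spaces the greatest convex minorant is a projection for some equivalent norm. In $\mathbb R^n$ we obtain simplicial cones that a norm of bounded distortion makes isotone, while a scalar product needs a distortion of at least a power of $\log n$.

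**Keywords:** projections; isotone projection cone; equivalent norms; isotonic regression

**AMS Subject Classifications:** 46B40; 41A65; 46B03; 90C25

## 1. Introduction

Let $K$ be a pointed closed convex cone in a real Hilbert space $H$, and let $\varphi$ be a convex function on $H$. When the minimizer exists and is unique, the projection of $x$ onto $K$ with respect to $\varphi$ is

$$P_K^\varphi(x):=\operatorname{argmin}\{\varphi(x-y):y\in K\}.$$

The cone is a *$\varphi$-isotone projection cone* if $y-x\in K$ implies $P_K^\varphi(y)-P_K^\varphi(x)\in K$.

When $\varphi$ is the norm of $H$, these are the isotone projection cones of Isac and A.B. Németh, who used them to solve complementarity problems by monotone iteration [7]. They characterized such cones in $\mathbb R^n$ by an angle condition [5], and proved that the generating ones are latticial in every Hilbert space [6]. S.Z. Németh [13] extended the latter result to a class of retractions. Isotone projections in Banach spaces are considered, e.g., by Li [10].

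Ferreira and Németh [4] allowed a wide class of even convex functions $\varphi$ on $\mathbb R^n$, differentiable away from the origin. They proved that a generating $\varphi$-isotone projection cone is simplicial, and that each simplicial cone is an isotone projection cone for a suitable scalar product (Theorems 9 and 10 of [4]). Thus, up to linear isomorphism, their generalization produces no new cone in $\mathbb R^n$. This suggests the following question.

*Can a non-Euclidean distance ever make a cone isotone when no comparable scalar product does?*

In a Hilbert space 'comparable' means equivalent. In $\mathbb R^n$ it means equivalent with constants independent of $n$. We have not found this question in the literature. The nearest quantitative study we know is [14], which minimizes the condition number of a scalar product that makes a cone subdual, a weaker property than isotonicity.

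Our main result is that the answer is yes. We consider Hilbert spaces $H_b$ of functions on $[0,1]$, obtained from $H^1_0(0,1)$ by multiplying the energy of the $k$th frequency by a weight $b_k$, where $b_k\downarrow0$ and $\sum 1/(k^2b_k)<\infty$. The convex functions in $H_b$ form a cone $K_b$ with dense span. No equivalent scalar product makes $K_b$ isotone, but an equivalent smooth and uniformly convex norm does whenever

$$\inf_{k\ge1} b_{k^2}/b_k>0 \tag{S}$$

(Theorem 10). The projection is then the greatest convex minorant, that is, isotonic regression of the derivative. Condition (S) is also necessary for this mapping to be a projection with respect to an equivalent norm (Theorem 8).

For a suitable weight, the norm can be taken within a factor $1+\varepsilon$ of a Hilbertian norm (Corollary 11). In $\mathbb R^n$, a norm of distortion $D>1$ can make a cone isotone for which scalar products need distortion at least $c(\log n)^\alpha$, for any given $0<\alpha<\log_2D$ (Theorem 12). For generating cones in a Hilbert space, smooth and uniformly convex norms give nothing new (Theorem 14).

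The proofs use several known ideas. Isotonic regression is known to minimize many coordinatewise losses at once [1,8], and a link between simultaneous minimization and real interpolation was developed for taut strings in [9]. Our norms are weighted sums of Peetre $K$-functionals, and Lemma 3 adapts the usual argument for interpolating a nonlinear operator [16]. Limiting interpolation is a standard source of spaces of logarithmic smoothness (see, e.g. [3]). Here it is used because an interpolation norm can be equivalent to a Hilbertian norm although one endpoint is a supremum norm. The obstruction for scalar products is a form of the classical quadratic bound for negative definite functions [2].

The article is organized as follows. Section 2 introduces the cones, constructs the norms and proves the necessity of (S). Section 3 compares these norms with scalar products. Section 4 contains some open questions.

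## 2. Generalized projection onto a cone of convex functions

In this section we decide when the greatest convex minorant is a generalized projection. We first fix the terminology.

A *cone* is always pointed, closed and convex. It is *generating* if $K-K=H$ and *total* if $K-K$ is dense in $H$. In finite dimensions the two notions agree.

A norm $\varphi$ on $H$ is called *admissible* if it is equivalent to the given norm, uniformly convex, and Fréchet differentiable on $H\setminus\{0\}$. Such a norm satisfies the conditions H1–H4 of [4], and its projections onto nonempty closed convex sets are single valued and continuous. A norm is *Hilbertian* if it is equivalent to the given norm and comes from a scalar product. The *distortion* of two equivalent norms is

$$\Delta(\varphi,\psi):=\sup_{x\ne0}\frac{\varphi(x)}{\psi(x)}\cdot\sup_{x\ne0}\frac{\psi(x)}{\varphi(x)}.$$

It does not change on passing to the dual norms. We will use the following criterion of Isac and Németh [5].

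**Theorem 1** *Let $V$ be a finite-dimensional Euclidean space and $\kappa_1,\dots,\kappa_d$ a basis of its dual. Then $\{x:\kappa_i(x)\ge0\ \forall i\}$ is an isotone projection cone if and only if $\langle\kappa_i,\kappa_j\rangle\le0$ for all $i\ne j$.*

Let $C_0$ be the space of continuous real functions on $[0,1]$ that vanish at both endpoints. For $f\in C_0$ put

$$\operatorname{osc}f:=\max f-\min f,\qquad c_k(f):=\sqrt2\,\pi k\int_0^1f(t)\sin(\pi kt)\,dt\quad(k\ge1).$$

The sine series of $f$ is $\sum_kc_k(f)\sqrt2\sin(\pi kt)/(\pi k)$. Hence

$$\sum_k\frac{c_k(f)^2}{\pi^2k^2}=\|f\|_{L^2}^2\le(\operatorname{osc}f)^2,\qquad \|f\|_\infty\le\operatorname{osc}f\le\sum_k\frac{|c_k(f)|}{k}. \tag{1}$$

For $h\in H^1_0=H^1_0(0,1)$ we write $|h|_1^2:=\int_0^1(h')^2=\sum_kc_k(h)^2$.

Throughout the article a *weight* is a sequence $b=(b_k)_{k\ge1}$ of positive numbers such that:

W1. $b$ is nonincreasing and $b_k\to0$;

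W2. $\sum_k1/(k^2b_k)<\infty$.

Since $1/(kb_k)\le\sum_{j\ge k}1/(j^2b_j)$, every weight satisfies

$$kb_k\to\infty. \tag{2}$$

Define

$$\|f\|_b^2:=\sum_kb_kc_k(f)^2,\qquad H_b:=\{f\in C_0:\|f\|_b<\infty\},\qquad K_b:=\{f\in H_b:f\text{ is convex}\}.$$

By (1), W2 and the Cauchy–Schwarz inequality, $H_b$ is a separable Hilbert space, continuously embedded in $C_0$. It contains $H^1_0$, and $K_b$ is a cone in it. This cone is total, because $\sin(\pi kt)+\lambda t(t-1)$ is convex for large $\lambda$.

*Remark 1* The weights $(\log(k+1))^{-2\alpha}$, $\alpha>0$, and $1/\log\log(k+2)$ satisfy (S). The weights $k^{-2s}$, $0<s<1/2$, which give the fractional Sobolev spaces $H_0^{1-s}$, do not.

For $n\ge2$, let $V_n\subset C_0$ consist of the functions that are affine on each interval $[i/n,(i+1)/n]$, and let $K_n$ be the cone of convex functions in $V_n$. Let $\kappa_i(f)$ be the jump of $f'$ at $i/n$. The functionals $\kappa_1,\dots,\kappa_{n-1}$ form a basis of $V_n^*$, and $K_n=\{f:\kappa_i(f)\ge0\ \forall i\}$ is simplicial. Summation by parts gives

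$$\sum_{i=1}^{n-1}w(i/n)\kappa_i(f)=-\int_0^1w'f'\qquad\forall w\in H^1_0,\ f\in V_n. \tag{3}$$

Denote by $\Gamma f\in C_0$ the greatest convex minorant of $f\in C_0$, and put $Tf:=f-\Gamma f$. The next lemma collects essentially known facts (see [1], and [12] for the discrete form of (i)).

**Lemma 2** *Let $f,u\in C_0$ and $h\in H^1_0$, and let $v\in C_0$ be convex. Then:*

(i) *$\Gamma(f+v)-\Gamma f$ is convex;*

(ii) *$T(f+h)-Tf\in H^1_0$ and $|T(f+h)-Tf|_1\le|h|_1$;*

(iii) *$\operatorname{osc}T(u+v)\le\operatorname{osc}u$.*

*Proof* Let $g\in V_n$. Then $\Gamma g\in K_n$, $Tg\ge0$, and $\kappa_i(\Gamma g)=0$ whenever $Tg(i/n)>0$. By (3), $\int(Tg)'w'\le0$ for all $w\in K_n$, with equality for $w=\Gamma g$. So $\Gamma$ is the metric projection of $(V_n,|\cdot|_1)$ onto $K_n$, and $T$ is nonexpansive on this space.

Let $e_i\in V_n$ be the hat function with $e_i(j/n)=\delta_{ij}$. By (3), $\kappa_i$ is represented by $-e_i$. As $\int e_i'e_j'\le0$ for $i\ne j$, Theorem 1 shows that $\Gamma$ is isotone on $V_n$. Thus (i) and (ii) hold in $V_n$.

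Let $J_n:C_0\to V_n$ be interpolation at the points $i/n$. It preserves convexity, $|J_nh|_1\le|h|_1$, and $J_nf\to f$ uniformly. Moreover, $\Gamma$ is nonexpansive for the supremum norm. Apply the finite-dimensional case to $J_nf$, $J_nv$ and $J_nh$, and let $n\to\infty$. This gives (i) and (ii), because convexity and bounds on $|\cdot|_1$ pass to uniform limits.

Finally, $v+\min u$ is a convex minorant of $u+v$. Hence $0\le T(u+v)\le u-\min u$, which gives (iii). ■

### 2.1. *Construction and properties of the norm*

For $s>0$ and $f\in C_0$ define

$$p_s(f)^2:=\min\{|h|_1^2+s^2(\operatorname{osc}u)^2:\ f=h+u,\ h\in H^1_0,\ u\in C_0\}.$$

The minimum is attained, since a bounded sequence in $H^1_0$ has a subsequence that converges weakly and uniformly. Each $p_s$ is a seminorm. Given a weight $b$, put $a_m:=b_m-b_{m+1}\ge0$, so that $\sum_{m\ge k}a_m=b_k$. Define

$$\varphi_b(f)^2:=\sum_{m=1}^\infty a_mp_m(f)^2\in[0,\infty].$$

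**Lemma 3** *If $f,v\in C_0$ and $v$ is convex, then $p_s(f-\Gamma f)\le p_s(f-v)$ for all $s>0$.*

*Proof* Let $f-v=h+u$ be an optimal decomposition. Then

$$Tf=[T(u+v+h)-T(u+v)]+T(u+v).$$

By Lemma 2, the bracket has $|\cdot|_1$-norm at most $|h|_1$, and the last term has oscillation at most $\operatorname{osc}u$. ■

**Lemma 4** *Let $b$ be a weight, $L\ge1$ an integer and $0<\gamma<1/2$. Put $A:=\sum_kk^{\gamma-3/2}$. Then, for all $f\in C_0$,*

$$\frac{L^2}{L^2+\pi^2}\sum_kb_{Lk}c_k(f)^2\le\varphi_b(f)^2\le\sum_k\Big[b_{\lceil k^\gamma\rceil}+Ak^{\gamma-1/2}\big(b_1-b_{\lceil k^\gamma\rceil}\big)\Big]c_k(f)^2. \tag{4}$$

*Proof* The minimum of $x^2+\lambda(c-x)^2$ over $x\in\mathbb R$ is $\lambda c^2/(1+\lambda)$. Using the first part of (1) and minimizing in each coefficient, we get

$$p_s(f)^2\ge\sum_k\frac{s^2}{s^2+\pi^2k^2}\,c_k(f)^2. \tag{5}$$

Take $s=m$, multiply by $a_m$ and sum, keeping only the terms with $m\ge Lk$. This gives the lower bound.

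Put $\theta:=\gamma+1/2$. By (1) and the Cauchy–Schwarz inequality, $(\operatorname{osc}u)^2\le A\sum_kk^{-\theta}c_k(u)^2$. Let $h$ be the sum of the finitely many terms of the sine series of $f$ for which $Am^2k^{-\theta}\ge1$. This choice shows that

$$p_m(f)^2\le\sum_k\min\{1,Am^2k^{-\theta}\}\,c_k(f)^2.$$

Bound the minimum by $1$ if $m\ge k^\gamma$, and by $Ak^{\gamma-1/2}$ if $m<k^\gamma$. Summation against $a_m$ gives the upper bound. ■

**Proposition 5** *If the weight $b$ satisfies* (S), *then $\varphi_b$ is an admissible norm on $H_b$ and $P^{\varphi_b}_{K_b}=\Gamma$.*

*Proof* Let $q\in(0,1]$ be the infimum in (S).

*Equivalence.* Iterating (S) gives $b_{2^{2^j}}\ge q^jb_2$. Hence $1/b_k$ grows at most like a power of $\log k$, and

$$k^{-\beta}/b_k\to0\qquad\forall\beta>0. \tag{6}$$

Also $b_{\lceil k^{1/4}\rceil}\le q^{-2}b_k$. So (4), with $L=1$ and $\gamma=1/4$, gives constants $c,C>0$ such that $c\|f\|_b\le\varphi_b(f)\le C\|f\|_b$ for all $f\in C_0$, infinite values included.

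*Uniform convexity.* Let $\varphi_b(f),\varphi_b(g)\le1$. Fix $m$, and take decompositions $f=h+u$ and $g=\tilde h+\tilde u$ that are optimal for $p_m$. The parallelogram law and the convexity of $(\operatorname{osc})^2$ give

$$\tfrac14|h-\tilde h|_1^2\le d_m:=\tfrac12p_m(f)^2+\tfrac12p_m(g)^2-p_m\big(\tfrac{f+g}2\big)^2.$$

Therefore, for each integer $L\ge1$,

$$p_{m/L}(f-g)^2\le4d_m+2L^{-2}\big(p_m(f)^2+p_m(g)^2\big).$$

Sum against $a_m$ and use (5) on the left. This yields

$$\frac1{1+\pi^2}\sum_kb_{Lk}c_k(f-g)^2\le4\Big(1-\varphi_b\big(\tfrac{f+g}2\big)^2\Big)+\frac4{L^2}.$$

Since $Lk\le\max\{k,L\}^2$, we have $b_{Lk}\ge qb_{\max\{k,L\}}\ge qb_kb_L/b_1$. Hence

$$\|f-g\|_b^2\le\frac{4(1+\pi^2)b_1}{q}\left(\frac{1-\varphi_b(\frac{f+g}2)^2}{b_L}+\frac1{L^2b_L}\right).$$

By (2), the last fraction is arbitrarily small for large $L$. Thus $\|f-g\|_b\to0$ uniformly as $\varphi_b(\frac{f+g}2)\to1$, which is uniform convexity.

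*Differentiability.* Fix $f\in H_b$ and put

$$D_m(g):=p_m(f+g)^2+p_m(f-g)^2-2p_m(f)^2\ge0.$$

Since $\varphi_b^2$ is convex and continuous, it is Fréchet differentiable at $f$ provided that $\sum_ma_mD_m(g)=o(\|g\|_b)$ as $g\to0$ (see [15], Chapter 1). The triangle and Cauchy–Schwarz inequalities give

$$\sum_{m>M}a_mD_m(g)\le4\Big(\sum_{m>M}a_mp_m(f)^2\Big)^{1/2}\varphi_b(g)+2\varphi_b(g)^2,$$

and the sum in parentheses tends to $0$ as $M\to\infty$. So it suffices to prove that $D_m(g)=o(\|g\|_b)$ for each fixed $m$.

Let $f=h+u$ be optimal for $p_m$, and let $g_N$ be the $N$th partial sum of the sine series of $g$. Then $|g_N|_1^2\le\|g\|_b^2/b_N$. By (1), $\operatorname{osc}(g-g_N)\le\varepsilon_N\|g\|_b$, where $\varepsilon_N^2:=\sum_{k>N}1/(k^2b_k)$. The decompositions $f\pm g=(h\pm g_N)+(u\pm(g-g_N))$ give

$$D_m(g)\le\big(2/b_N+2m^2\varepsilon_N^2\big)\|g\|_b^2+4m^2(\operatorname{osc}u)\,\varepsilon_N\|g\|_b.$$

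As $\varepsilon_N\to0$, the required estimate follows. Thus $\varphi_b$ is admissible.

*The projection.* Let $f\in H_b$. By Lemma 3, $\varphi_b(f-\Gamma f)\le\varphi_b(f-v)$ for all $v\in K_b$. The case $v=0$ shows that $f-\Gamma f\in H_b$, and so $\Gamma f\in K_b$. Hence $\Gamma f$ is the projection of $f$. ■

Changing finitely many terms of a weight changes neither $H_b$ nor $K_b$. We use this freedom to reduce the distortion.

**Proposition 6** *Let $b$ be a weight satisfying* (S) *and $b_{2k}/b_k\to1$. Put $b^N_k:=b_{\max\{k,N\}}$. Then, for every $0<\gamma<1/2$,*

$$\limsup_{N\to\infty}\Delta\big(\varphi_{b^N},\|\cdot\|_{b^N}\big)^2\le\sigma:=\limsup_{k\to\infty}b_{\lceil k^\gamma\rceil}/b_k.$$

*Proof* Each $b^N$ is a weight satisfying (S). Fix $L$ and apply (4) to $b^N$. With $j:=\max\{k,N\}$ we have $b^N_{Lk}/b^N_k\ge b_{Lj}/b_j$. The latter ratio tends to $1$ as $N\to\infty$, uniformly in $k$.

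The bracket in (4), divided by $b_k^N$, equals $1$ for $k\le N$. For $k>N$ it is at most

$$b_{\lceil k^\gamma\rceil}/b_k+Ab_1k^{\gamma-1/2}/b_k.$$

By (6), the upper limit in the statement is therefore at most $(1+\pi^2/L^2)\sigma$. Now let $L\to\infty$. ■

### 2.2. *Necessity of the condition on the weight*

We now show that (S) cannot be relaxed by using some other norm. The reason is that any such norm is nonincreasing along the steps of a random walk. This walk spreads one peak of width about $n^{-2}$ into about $n$ peaks of width about $n^{-1}$.

Given nodes $0=t_0<t_1<\dots<t_r=1$, let $W\subset C_0$ be the space of functions that are affine between consecutive nodes. Define a linear map $U:W\to W$ as follows: for $0<i<r$, $Uf(t_i)$ is the value at $t_i$ of the affine function that agrees with $f$ at $t_{i-1}$ and $t_{i+1}$.

**Lemma 7** *Let $\nu$ be a norm on $W$ such that $\nu(g-\Gamma g)\le\nu(g-v)$ for all $g\in W$ and all convex $v\in W$. Let $f\in W$ be nonnegative and vanish at all even nodes, or at all odd nodes. Then $\nu(Uf)\le\nu(f)$.*

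*Proof* Let $Z$ consist of the two endpoints and the nodes of the parity at which $f$ is not assumed to vanish. Then $Uf\ge0$ and $Uf=0$ on $Z$. By the definition of $U$, the function $f+Uf$ is affine between consecutive points of $Z$. Splitting the jumps of its derivative according to sign, write

$$f+Uf=v_1-v_2,$$

where $v_1,v_2\in W$ are convex and affine between consecutive points of $Z$.

Put $g:=Uf+v_2$. Then $v_2\le g$, with equality on $Z$. A convex minorant of $g$ lies below $v_2$ on $Z$, and hence everywhere. So $\Gamma g=v_2$, and

$$\nu(Uf)=\nu(g-\Gamma g)\le\nu(g-v_1)=\nu(-f)=\nu(f).\qquad ■$$

**Theorem 8** *For a weight $b$ the following statements are equivalent:*

(i) *$b$ satisfies* (S);

(ii) *$\Gamma=P^\varphi_{K_b}$ for some admissible norm $\varphi$ on $H_b$;*

(iii) *there is an equivalent norm $\nu$ on $H_b$ such that, for each $f\in H_b$, $\Gamma f$ is a $\nu$-nearest point of $K_b$ to $f$.*

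*Proof* Proposition 5 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Assume (iii). Below, $c$ and $C$ denote positive constants independent of $n$.

Let $n\ge4$, $\delta:=1/(2n^2+2)$ and $\ell:=n\delta$, so that $n\ell+\delta=1/2$. Take the nodes

$$t_i:=i\ell,\quad t_{2n+2-i}:=1-i\ell\quad(0\le i\le n),\qquad t_{n+1}:=1/2.$$

Put $\lambda:=\cosh(1/n)$. Let $F\in W$ be symmetric about $1/2$, with values $F_i=F(t_i)$ given by

$$F_i:=\sinh(i/n)\quad(0\le i\le n),\qquad F_{n+1}:=\frac{(n+1)\lambda F_n-F_{n-1}}n.$$

Since $UF(t_n)=(F_{n-1}+nF_{n+1})/(n+1)$, we have $UF=\lambda F$ at every node except $1/2$. Furthermore, $UF(1/2)=F_n$ and

$$0<F_{n+1}-F_n=\frac{(n+1)(\lambda-1)F_n+F_n-F_{n-1}}n\le\frac C{n^2}.$$

Thus

$$\lambda F-UF=\tau e,\qquad0<\tau\le C/n^2,$$

where $e\in W$ equals $1$ at $1/2$ and $0$ at the other nodes.

Write $F=F^0+F^1$, where $F^0\in W$ vanishes at the odd nodes and $F^1\in W$ at the even nodes. The map $U$ exchanges parities. Hence one of the functions $\lambda F^0-UF^1$ and $\lambda F^1-UF^0$ equals $\tau e$, and the other is $0$. Lemma 7 gives

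$$(\lambda-1)\big(\nu(F^0)+\nu(F^1)\big)\le\tau\nu(e).$$

As $\lambda-1\ge1/(2n^2)$, the function $G:=F^0-F^1$ satisfies

$$\|G\|_b\le C\|e\|_b. \tag{7}$$

We estimate both sides. We have $|c_k(e)|\le\sqrt2\pi k\delta$ and $\sum_kc_k(e)^2=2/\delta$. With $N:=\lceil n^{3/2}\rceil$, it follows that

$$\|e\|_b^2\le2\pi^2b_1\delta^2N^3+2b_N/\delta\le C\big(n^{1/2}+n^2b_N\big). \tag{8}$$

The nodal values of $G$ are bounded and alternate in sign. Their moduli change by at most $C/n$ from one node to the next, and are at least $1/2$ for $n/2\le i\le n$. Consequently,

$$\|G\|_{L^2}^2\ge c,\qquad|G|_1^2\le C(n/\ell+1/\delta)\le Cn^2,\qquad\sup_t\Big|\int_0^tG\Big|\le C/n.$$

For the last bound, note that the integral between consecutive nodes is $O(n^{-2})$, and the integral over part of such an interval is $O(n^{-1})$.

Put $g_k:=c_k(G)/(\pi k)$. Apply Parseval's identity to the first two bounds, and integration by parts and Bessel's inequality to the third. We obtain

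$$\sum_kg_k^2\ge c,\qquad\sum_kk^2g_k^2\le Cn^2,\qquad\sum_kk^{-2}g_k^2\le Cn^{-2}.$$

So there is an integer $R$, independent of $n$, such that $\sum_{n/R\le k\le Rn}g_k^2\ge c/2$. Hence $\|G\|_b^2\ge cn^2b_{Rn}$. Together with (7) and (8), this yields

$$b_{Rn}\le C\big(n^{-3/2}+b_{\lceil n^{3/2}\rceil}\big).$$

By (2), $n^{-3/2}=o(b_{Rn})$, so this term can be absorbed for large $n$. Taking $n=\lfloor k/R\rfloor$, we conclude that $b_k\le Cb_{\lceil k^{4/3}\rceil}$ for all large $k$. Since $(4/3)^3>2$, three applications give $b_k\le C^3b_{k^2}$ for all large $k$, and (S) follows. ■

## 3. Generalized isotone projection cones and scalar products

In this section we show that the norms $\varphi_b$ cannot be replaced by Hilbertian norms. The projection of the competing norm is arbitrary; it is not assumed to be $\Gamma$. We start in finite dimensions.

**Proposition 9** *Let $b$ be a weight, $\mu:=\min_kk\sqrt{b_k}>0$ and $n\ge2$. If $\eta$ is a Hilbertian norm on $V_n$ and $K_n$ is an $\eta$-isotone projection cone, then, on $V_n$,*

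$$\Delta(\eta,\|\cdot\|_b)\ge\frac{\mu}{2\pi\sqrt{b_{n-1}}}.$$

*Proof* For $w\in\mathbb R^{n-1}$ put $\Lambda_w:=\sum_iw_i\kappa_i$. Let $Q(w)=\sum_{i,j}Q_{ij}w_iw_j$ be the square of the norm of $\Lambda_w$ dual to $\eta$. By Theorem 1, $Q_{ij}\le0$ for $i\ne j$.

Let $\theta_i:=\pi i/n$ and consider the vectors with components

$$\rho_i:=\sin\theta_i,\qquad x_i:=\rho_i\cos\theta_i,\qquad y_i:=\rho_i\sin\theta_i,\qquad z_i:=(-1)^i\rho_i.$$

Then

$$Q(x)+Q(y)-Q(\rho)=\sum_{i\ne j}|Q_{ij}|\rho_i\rho_j\big(1-\cos(\theta_i-\theta_j)\big),$$

$$Q(z)-Q(\rho)=\sum_{i\ne j}|Q_{ij}|\rho_i\rho_j\big(1-\cos n(\theta_i-\theta_j)\big).$$

Since $1-\cos n\theta\le n^2(1-\cos\theta)$ and $Q(\rho)\ge0$, we get $Q(z)\le n^2(Q(x)+Q(y))$. Denote by $\|\cdot\|_*$ the norm on $V_n^*$ dual to $\|\cdot\|_b$. It follows that

$$\|\Lambda_z\|_*^2\le\Delta(\eta,\|\cdot\|_b)^2\,n^2\big(\|\Lambda_x\|_*^2+\|\Lambda_y\|_*^2\big). \tag{9}$$

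The components of $x$ and $y$ are the values at $i/n$ of $w(t)=\frac12\sin2\pi t$ and of $w(t)=\sin^2\pi t$, respectively. By (3), the corresponding functional is $f\mapsto\int w''f$. In both cases $\|w''\|_{L^2}^2=2\pi^4$. As $\|f\|_{L^2}\le\|f\|_b/(\pi\mu)$, we obtain

$$\|\Lambda_x\|_*^2+\|\Lambda_y\|_*^2\le4\pi^2/\mu^2. \tag{10}$$

Now take $f:=\sum_iz_ie_i$, where the $e_i$ are the hat functions of $V_n$. By (3), with $\rho_0=\rho_n=0$,

$$-\Lambda_z(f)=|f|_1^2=n\sum_{i=0}^{n-1}(\rho_i+\rho_{i+1})^2\ge2n\sum_i\rho_i^2=n^2.$$

By the symmetry of $e_i$ about $i/n$, the coefficient $c_k(e_i)$ equals $\sin k\theta_i$ times a factor independent of $i$. Moreover, $z_i=-\sin((n-1)\theta_i)$. The orthogonality of the discrete sines therefore gives $c_k(f)=0$ for $k<n-1$. Hence $\|f\|_b^2\le b_{n-1}|f|_1^2$, and so

$$\|\Lambda_z\|_*^2\ge|f|_1^2/b_{n-1}\ge n^2/b_{n-1}.$$

Combining this with (9) and (10) completes the proof. ■

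**Theorem 10** *Let $b$ be a weight. There is no Hilbertian norm $\eta$ on $H_b$ for which the total cone $K_b$ is an $\eta$-isotone projection cone. If $b$ satisfies* (S), *then $K_b$ is a $\varphi_b$-isotone projection cone and $\varphi_b$ is admissible.*

*Proof* The second statement follows from Proposition 5 and Lemma 2(i).

For the first, suppose that $\eta$ is Hilbertian and $P:=P^\eta_{K_b}$ is isotone. Let $f\in V_n$, and choose $v\in K_n$ with $v-f\in K_n$. Then both $Pf$ and $v-Pf=Pv-Pf$ are convex. Their sum is affine on each interval $[i/n,(i+1)/n]$, so both are affine there. Thus $Pf\in K_n$.

It follows that the restriction of $P$ to $V_n$ is the $\eta$-projection onto $K_n$, and that this projection is isotone. By Proposition 9, $\Delta(\eta,\|\cdot\|_b)\ge\mu/(2\pi\sqrt{b_{n-1}})$ for every $n\ge2$. This is impossible, since $b_n\to0$. ■

**Corollary 11** *There is a total cone $K\subset\ell^2$ with the following two properties.*

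(i) *$K$ is an $\eta$-isotone projection cone for no Hilbertian norm $\eta$.*

(ii) *For each $\varepsilon>0$ there are an admissible norm $\varphi$ and a Hilbertian norm $\eta$ such that $\eta\le\varphi\le(1+\varepsilon)\eta$ and $K$ is a $\varphi$-isotone projection cone.*

*Proof* Let $b_k:=1/\log\log(k+2)$, identify $H_b$ with $\ell^2$, and put $K:=K_b$. Theorem 10 gives (i). In Proposition 6 we have $\sigma=1$. So, for large $N$, (ii) holds with $\varphi=\varphi_{b^N}$ and with $\eta$ a multiple of $\|\cdot\|_{b^N}$. ■

The next theorem lies within the finite-dimensional setting of [4]. It shows that the passage from a generalized projection to a scalar product, given by Theorems 9 and 10 there, admits no bound independent of the dimension.

**Theorem 12** *Let $D>1$ and $0<\alpha<\log_2D$. There is $c>0$ such that, for every $n\ge2$, there are a simplicial cone $K$ and an admissible norm $\varphi$ in the Euclidean space $(\mathbb R^n,\|\cdot\|)$ with the following properties.*

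(i) *$\|\cdot\|\le\varphi\le D\|\cdot\|$, and $K$ is a $\varphi$-isotone projection cone.*

(ii) *If $\eta$ is Hilbertian and $K$ is an $\eta$-isotone projection cone, then $\Delta(\eta,\|\cdot\|)\ge c(\log n)^\alpha$.*

*Proof* Let $b_k:=(\log(k+1))^{-2\alpha}$, and choose $\gamma\in(0,1/2)$ with $\gamma^{-\alpha}<D$. In Proposition 6 we have $\sigma=\gamma^{-2\alpha}$. So we can fix $N$ such that $\Delta(\varphi_{b^N},\|\cdot\|_{b^N})\le D$.

Identify $(V_{n+1},\|\cdot\|_{b^N})$ isometrically with $\mathbb R^n$. Let $K:=K_{n+1}$, and let $\varphi$ be a suitable multiple of the restriction of $\varphi_{b^N}$. Since $\Gamma$ maps $V_{n+1}$ into $K_{n+1}$, Proposition 5 gives $P^\varphi_K=\Gamma$, and (i) follows from Lemma 2(i). Statement (ii) follows from Proposition 9 for the weight $b^N$, because $b^N_n\le b_n$. ■

It remains to explain why the cones of Theorem 10 are only total. Recall that a cone is *normal* if $0\le x\le y$ implies $\|x\|\le C\|y\|$ for some constant $C$, and *latticial* if it induces a lattice order. We need the following result of [13].

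**Theorem 13** *Let $K$ be a generating normal cone in a Hilbert space. Suppose that there is a continuous isotone retraction $\Psi$ onto $K$ with $\operatorname{Im}(I-\Psi)\cap\operatorname{Im}(\Psi-I)=\{0\}$. Then $K$ is latticial.*

Our last theorem combines the argument of [4] with the known fact that a Banach lattice isomorphic to a Hilbert space can be renormed as a Hilbert lattice. We include a short proof. The standard facts on Banach lattices used in it can be found in [11].

**Theorem 14** *Let $K$ be a generating cone in a Hilbert space $H$. If $K$ is a $\varphi$-isotone projection cone for an admissible norm $\varphi$, then it is an $\eta$-isotone projection cone for a Hilbertian norm $\eta$.*

*Proof* Let $P:=P_K^\varphi$. For $v\in K$ we have $0\le P(-v)\le P(0)=0$. Hence $\varphi(v)\le\varphi(v+w)$ for all $v,w\in K$, and $K$ is normal.

Suppose that $r=x-Px=Py-y\ne0$. The optimality conditions for $Px$ and $Py$ show that both $\varphi'(r)$ and $\varphi'(-r)=-\varphi'(r)$ are nonpositive on $K$. Since $K$ is generating, $\varphi'(r)=0$. This contradicts $\varphi'(r)r=\varphi(r)>0$. So $K$ is latticial by Theorem 13.

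The function $x\mapsto\varphi(|x|)$ is a lattice norm, and $\varphi(x)\le2\varphi(|x|)$. By the Krein–Šmulian theorem on closed generating cones, each $x$ can be written as $v-w$ with $v,w\in K$ and $\varphi(v)+\varphi(w)\le C\varphi(x)$. As $|x|\le v+w$, the lattice norm is equivalent to $\varphi$. Thus $H$ is a reflexive Banach lattice, and so it is Dedekind complete.

The operators $S=2B-I$, where $B$ is a band projection, form a commutative group of isometries of the lattice norm. Averaging $\langle Sx,Sy\rangle$ with an invariant mean gives an equivalent scalar product $[\cdot,\cdot]$ that is invariant under this group. If $x$ and $y$ are disjoint, then some $S$ fixes $x$ and sends $y$ to $-y$. Hence $[x,y]=0$.

By Freudenthal's spectral theorem, any $v,w\in K$ can be approximated in norm by nonnegative combinations of one finite family of disjoint components of $v+w$. Hence $[v,w]\ge0$. Therefore

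$$[x-x^+,v-x^+]=-[x^-,v]\le0\qquad\forall x\in H,\ v\in K.$$

So the projection onto $K$ for the new scalar product is $x\mapsto x^+$, which is isotone. ■

## 4. Final remarks

The non-Euclidean projections in Theorem 12 are easy to compute. Differentiation maps $K_{n+1}$ onto the cone of nondecreasing vectors with zero sum. It turns $\Gamma$ into ordinary isotonic regression, so the pool-adjacent-violators algorithm [1] applies without change.

Two questions remain open. First, Theorem 8 concerns the mapping $\Gamma$ only. When (S) fails, for instance in the Sobolev spaces of Remark 1, we do not know whether some admissible norm makes $K_b$ isotone with a different projection. Second, Theorem 12 is only a lower bound. It would be interesting to know whether, for fixed $D$, the distortion needed by a scalar product is always bounded by a power of $\log n$.
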